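# The M-Sketch Is Universal: One Sketch for Every Symmetric Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clarkson and Woodruff showed that a single sketch, the *M-sketch*, gives constant-factor approximations for all M-estimators whose loss grows between linearly and quadratically. We prove that this construction can simulate *every* linear sketch, on *every* problem whose answer does not depend on the order of the rows. Let $S$ be any $k\times n$ integer matrix, and let $M$ be an unsigned M-sketch with $\tilde O(k^9d^2/\delta)$ rows, drawn without knowledge of $S$. There is a random matrix $R$ such that, for every $n\times d$ integer matrix $A$ with bounded entries, $R\cdot MA$ is within total variation distance $\delta$ of $S\Pi A$, where $\Pi$ is a random permutation.

Consequently the M-sketch matches the approximation factor of any linear sketch for regression, with polynomial overhead in size and no condition on the loss. Every sketch for a symmetric problem can be applied in $O(\mathtt{nnz}(A))+\mathrm{poly}(kd\log n)$ time, after preprocessing that does not see the input, and it keeps its number of rows and its decoder. One turnstile streaming algorithm serves all symmetric problems that can be solved in small space on unrestricted streams. For problems that tolerate sign changes and small perturbations of the rows, we also handle real matrices, with polynomial-time preprocessing.

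## 1 Introduction.

An oblivious sketch replaces a tall matrix $A\in\mathbb R^{n\times d}$ by $SA$, where $S$ is a random matrix with few rows, chosen independently of $A$. A decoder then answers a question about $A$ from $SA$. For least squares, $S$ can be chosen so that $SA$ takes time proportional to $\mathtt{nnz}(A)$, the number of nonzero entries of $A$ [13].

Clarkson and Woodruff [14] asked which other penalties admit such running times. They studied M-estimators, which minimize $\sum_iG((Ax-b)_i)$, using a construction of Verbin and Zhang [30]. They obtained constant-factor approximations when $G$ is even and monotone, with growth between linear and quadratic. Their sketch does not depend on $G$, so the loss can be selected after the data are gone.

We ask how far this last property extends. Is there a loss, or any other statistic of the rows, for which some small sketch succeeds but the M-sketch fails? Up to polynomial factors in size, there is none.

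**Symmetric problems.** Our main result assumes only that the order of the observations is irrelevant.

**Definition 1.1.** *A* problem *assigns a set of acceptable answers to each matrix in some set of inputs. It is* symmetric *if permuting the rows of an input gives an input with the same acceptable answers. It is* even *if the same holds for negating a row.*

Approximate regression on $[A\ b]$ is symmetric for any loss, any constraint on $x$, and any approximation factor. The loss may be asymmetric, non-monotone or discontinuous. Least trimmed squares, least median of squares, and regression in a symmetric norm are also symmetric. So is the estimation of any symmetric function of a frequency vector, which is the case $d=1$.

**The M-sketch.** Given an integer $m\le n$, let $H\equiv\lfloor\log_2(n/m)\rfloor$. Each row independently picks a level $h\in\{0,\dots,H\}$, with probability proportional to $2^{-h}$, and then one of $4m$ buckets on that level, uniformly. The sketch $MA$ lists the sum of the rows in each bucket. For $m>n$ we let $M$ be the identity.

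Multiplying the rows by random signs first gives the construction of [14], with branching factor 2. That signed version suffices for even problems. The unsigned version, which has been used for logistic regression [24], is universal for all symmetric problems.

**Universality.** Theorem 3.1 gives, for any sketching matrix $S$ with $k$ rows, a random matrix $R$ such that

$$d_{TV}(R\cdot MA,\ S\Pi A)\le\delta\qquad\text{for every input }A.\tag{1.1}$$

Here $\Pi$ is a uniformly random permutation matrix, and $m=\tilde O(k^9d^2/\delta)$. In a symmetric problem, $\Pi A$ has the same answers as $A$. The decoder designed for $S$ can therefore be run unchanged on $R\cdot MA$. This has three consequences.

- The M-sketch attains every approximation guarantee that any small linear sketch attains. The problem can be chosen after sketching.
- Any sketch for a symmetric problem, however dense, can be applied in input-sparsity time with no increase in its final number of rows. Thus every penalty with a small, efficiently decodable sketch has an input-sparsity algorithm, given preprocessing.
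- A lower bound against this one explicit sketch is a lower bound against all linear sketches, and against all algorithms for unrestricted turnstile streams.

**Earlier work.** The reach of sketching for regression has been extended one family at a time. There are results for Orlicz norms [2], symmetric norms [29], the Tukey loss [12], and logistic and $\ell_p$ regression [23, 24]. Non-oblivious sampling gives $(1+\varepsilon)$-approximations for a large class of convex M-estimators [15].

In data streams, subsampling followed by hashing goes back to Indyk and Woodruff [19]. It is known to serve all tractable monotone sums $\sum_i g(z_i)$ [8, 10, 11], all tractable sums apart from an exceptional class of "nearly periodic" $g$ [9], and symmetric norms [7]. Fourier-analytic sketches reach some of the exceptional functions [28, 31]. Each of these results analyzes a specified class of objectives. Nelson [26] asked which families of functions have an efficient universal sketch. For symmetric functions, our answer is every family whose members have small sketches individually.

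The closest general theorem is that of Li, Nguyen and Woodruff [21], who reduce turnstile algorithms to linear sketches. Their sketch depends on the algorithm, while ours is fixed in advance. In spirit, (1.1) is a counterpart for sketching of two results in query complexity: the optimality of uniform sampling for symmetric functions [5], and canonical testers for graph properties [17].

**Conditions.** In §2 and §3, the entries of $S$ and $A$ are integers of magnitude at most $W$, and $\tilde O$ hides powers of $\log(nW/\delta)$. Some limit on precision is necessary, since one row of unbounded integers can encode the whole input.

Sampling $R$ does not involve $A$, but in general it takes time exponential in $k\log(nW)$. In §4 we make this time polynomial for even problems that tolerate small perturbations. The dependence on $d$ and $\delta$ in our basic theorem is optimal (Proposition 2.1). We make no such claim for the exponent of $k$. Problems whose answers name particular rows are not symmetric and are not covered.

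### 1.1 Techniques.

**Few distinct columns.** A matrix with $T$ distinct columns acts by adding up the rows of $A$ in $T$ groups. We show that the buckets of an M-sketch can be assembled into $T$ groups of any prescribed sizes. So it suffices to replace $S$ by a random matrix with few distinct columns.

**Exchanges.** We repeatedly take two sets of columns, toss a coin, and overwrite one set with the other. We choose the sets to have *equal sums*, so that the sketch of an input with identical rows never changes. Such sets exist by the pigeonhole principle, as in Beck's partial coloring method [6]. Multiplicities double from one stage to the next, as in the rounding scheme of [22].

**Fourth-order cancellation.** The analysis is a replacement argument in the style of Lindeberg. Because the coin is fair, the change in the output distribution is a product of two differences. Because the sums are equal, each of these is itself of second order. We must therefore bound fourth differences of the distribution of the sketch.

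**Smoothness from small size.** Nothing is assumed about $A$, so the necessary smoothness has to come from the sketch itself. A short sketch has little information about whether two typical rows have been swapped, by the superadditivity argument familiar from information complexity [4]. By linearity, a swap translates the sketch. The distribution is therefore nearly invariant under these translations.

To reach the translations that an exchange needs, we first set aside many disjoint spanning sets of columns, much as one peels off forests to sparsify a graph [25]. An exchange among $t$ candidates then costs $O(1/t^2)$ times a polynomial in the sketch size, and these costs are summable.

Approximation by few distinct summands is known for a fixed sum of independent indicators [16]. Here one distribution on matrices has to work for all inputs.

### 1.2 Outline.

In §2 we reduce the number of distinct columns of an arbitrary sketch. In §3 we deduce the universality of the M-sketch and its consequences. In §4 we treat real matrices and efficient preprocessing.

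## 2 Sketches with Few Distinct Columns.

Throughout, $n\ge2$ and $\delta\in(0,1)$. The theorem of this section is proved in §2.5.

**Theorem 2.1.** *(Few Distinct Columns) For every $S\in\{-W,\dots,W\}^{k\times n}$ and every $d$, there is a random $k\times n$ matrix $S'$ with at most*
$$T=O\big(k^9d^2\log^{11}(nW)/\delta\big)$$
*distinct columns, all taken from $S$, such that*
$$d_{TV}(S'\Pi A,\ S\Pi A)\le\delta\qquad\text{for every }A\in\{-W,\dots,W\}^{n\times d}.$$
*Here $\Pi$ is a uniformly random permutation matrix, independent of $S'$.*

### 2.1 Preliminary Definitions and Lemmas.

Call the positions $1,\dots,n$ *slots*. Slot $c$ holds a column $\xi_c$ of the sketch and the row $u_c$ of $\Pi A$. The output is the sum of outer products $\sum_c\xi_cu_c$. For a list $C$ of $n$ columns of $S$, with repeats allowed, let $P(C)$ be the law of the output. It does not depend on the order of $C$. Put
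$$q\equiv\lceil k\log_2(2nW+1)\rceil,\qquad r\equiv kd\ln(2nW^2+1).$$
The output always lies in a fixed set of size $e^r$.

We work with finite signed measures on $k\times d$ matrices and write convolution as a product. Let $\|\mu\|$ be the total mass of $|\mu|$. Then $\|\mu\nu\|\le\|\mu\|\|\nu\|$ and $d_{TV}(\mu,\nu)=\frac12\|\mu-\nu\|$.

Write $[g]$ for the point mass at $g$, and let $\Delta_g\equiv[g]-[0]$. For a probability measure $Q$, define
$$D_Q(g)\equiv\|\Delta_gQ\|.$$
For probability measures $Q,Q'$ we have
$$D_Q(-g)=D_Q(g),\qquad D_Q(g+g')\le D_Q(g)+D_Q(g'),\qquad D_{QQ'}(g)\le D_Q(g).\tag{2.2}$$

A *block* is a set of slots that hold the same column. A *pair* consists of two disjoint blocks of equal size. Its *difference* is the first block's column minus the second's.

**Lemma 2.1.** *(Frames) Any collection of disjoint blocks of equal size contains a family $F$ of at most $q$ disjoint pairs, called a* frame, *with the following property. The difference of any two blocks of the collection not used by $F$ is a combination of the differences in $F$, with coefficients in $\{0,\pm1\}$.*

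*If the collection has at least $2q+2$ blocks, then for some $1\le p\le q+1$ it contains $2p$ distinct blocks whose columns satisfy*
$$\xi_1+\dots+\xi_p=\xi_1'+\dots+\xi_p'.\tag{2.3}$$

*Proof.* Let $F$ be a maximal family of disjoint pairs whose differences have $2^{|F|}$ distinct subset sums. These sums lie in $\{-nW,\dots,nW\}^k$, so $|F|\le q$.

If we add any pair of unused blocks, two subset sums coincide. Exactly one of the two involves the new difference, since otherwise $F$ would already have a coincidence. This expresses the new difference as required.

With $2q+2$ blocks, an unused pair exists. Take its relation with $F$, drop the pairs with coefficient zero, and reverse pairs as needed to obtain (2.3). ∎

### 2.2 Smoothness.

Consider $J$ disjoint pairs of blocks of size $s$, with differences $\eta_1,\dots,\eta_J$. Within each pair, match the slots of the two blocks. For the $l$th match of pair $j$, let $v_{j,l}$ be the row in the second slot minus the row in the first. Swapping these two rows adds $\eta_jv_{j,l}$ to the output.

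Given the rows, the *swap measure* of these pairs is the law $Q$ of
$$Z\equiv\sum_{j\le J}\sum_{l\le s}\beta_{j,l}\,\eta_jv_{j,l},$$
where the $\beta_{j,l}\in\{0,1\}$ are independent fair bits. Thus $Q$ is a function of the rows in these $2Js$ slots.

**Lemma 2.2.** *(Smoothness) Let $v$ be the difference of the rows in two further slots. Then*
$$\mathbf E\sum_{j\le J}D_Q(\eta_jv)^2\le 8r/s.$$
*The bound also holds conditionally on the rows in any set of slots disjoint from these $2Js+2$ slots.*

*Proof.* First fix all the rows. Up to a fixed translation, each value of $Z$ is the output for some order of the rows, so $Z$ has entropy at most $r$. Since the bits are independent,
$$\sum_{j,l}I(Z;\beta_{j,l})\le r.$$

Let $Q^{j,l}$ be the law of $Z$ with the term $(j,l)$ omitted. The two conditional laws of $Z$ given $\beta_{j,l}$ are $Q^{j,l}$ and its translate by $\eta_jv_{j,l}$. Each differs from their average $Q$ by $\frac12D_{Q^{j,l}}(\eta_jv_{j,l})$ in norm. Pinsker's inequality, $\mathrm{KL}(\mu\,\|\,\nu)\ge\frac12\|\mu-\nu\|^2$, gives
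$$\sum_{j,l}D_{Q^{j,l}}(\eta_jv_{j,l})^2\le8r.$$

Now let the rows be random. Interchanging the rows of match $(j,l)$ with those in the two further slots preserves their distribution, with or without the conditioning. It also leaves $Q^{j,l}$ unchanged. With (2.2), this gives
$$\mathbf E\,D_Q(\eta_jv)^2\le\mathbf E\,D_{Q^{j,l}}(\eta_jv)^2=\mathbf E\,D_{Q^{j,l}}(\eta_jv_{j,l})^2.$$
Sum over $j$ and $l$, and divide by $s$. ∎

### 2.3 Cancellation.

Suppose that (2.3) holds. For a tuple of rows $u=(u_1,\dots,u_p)$, with indices taken modulo $p$, define
$$e(u)\equiv\frac1p\sum_{i=1}^p\Big(\Big[\sum_a\xi_au_{a+i}\Big]-\Big[\sum_a\xi_a'u_{a+i}\Big]\Big).$$
Put $\zeta_a\equiv\xi_a-\xi_1$, $\zeta'_a\equiv\xi'_a-\xi_1$, and $v_i\equiv u_i-u_1$.

**Lemma 2.3.** *(Cancellation) Let $Q,Q'$ be probability measures, and let $w(g)\equiv D_Q(g)^2+D_{Q'}(g)^2$. Then*
$$\|e(u)\,QQ'\|\le\sum_{a,i\le p}\big(w(\zeta_av_i)+w(\zeta_a'v_i)\big).$$

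*Proof.* For any $g_1,\dots,g_p$, telescoping twice gives
$$[g_1+\dots+g_p]=[0]+\sum_a\Delta_{g_a}+\sum_{a<a'}\Delta_{g_a}\Delta_{g_{a'}}[g_1+\dots+g_{a-1}].\tag{2.4}$$
Call the last sum the *remainder*. After convolution with $QQ'$, its norm is at most
$$\sum_{a<a'}D_Q(g_a)D_{Q'}(g_{a'})\le\frac p2\sum_aw(g_a).\tag{2.5}$$

Let $g_0\equiv(\sum_a\xi_a)u_1+\xi_1(\sum_iu_i)-p\,\xi_1u_1$. For every $i$,
$$\sum_a\xi_au_{a+i}=g_0+\sum_a\zeta_av_{a+i}.$$
By (2.3), the primed version holds with the same $g_0$. Hence
$$[-g_0]\,e(u)=\frac1p\sum_i\Big(\Big[\sum_a\zeta_av_{a+i}\Big]-\Big[\sum_a\zeta'_av_{a+i}\Big]\Big).$$
Since $\sum_a\zeta_a=\sum_a\zeta_a'$, we also have
$$0=\frac1p\sum_i\Big(\Big[\sum_a\zeta_av_i\Big]-\Big[\sum_a\zeta'_av_i\Big]\Big).$$

Expand both right-hand sides by (2.4). In each, the terms $[0]$ cancel, and the first-order terms add up to $\frac1p\sum_{a,i}(\Delta_{\zeta_av_i}-\Delta_{\zeta_a'v_i})$. Subtracting the second identity from the first leaves $1/p$ times a signed sum of $4p$ remainders. Each $\zeta_av_i$ and each $\zeta_a'v_i$ appears as an argument of two of them. The lemma follows from (2.5). ∎

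### 2.4 The Cost of One Exchange.

**Lemma 2.4.** *(Exchange) Suppose that the list $C$ has $t\ge16q$ disjoint blocks of size $s$. Without reference to $A$, one can choose $2p$ of them, with $1\le p\le q+1$ and columns $\xi_a,\xi'_a$, so that the following holds. Let $C^+$ be obtained by overwriting the block of $\xi_a'$ with $\xi_a$ for all $a$, and let $C^-$ be obtained by the reverse. Then for every $A$,*
$$\Big\|\tfrac12P(C^+)+\tfrac12P(C^-)-P(C)\Big\|\le2^{19}\,p^4q^4r^2/t^2.$$

*Proof.* Let $f\equiv\lfloor t/(16q)\rfloor$, so that $f\ge t/(32q)$. Remove $4f$ frames in succession, each a frame for the blocks that remain at the time. This uses at most $8fq\le t/2$ blocks. At least $8q\ge2q+2$ blocks are left, and among them we choose $2p$ satisfying (2.3). Divide the frames into four groups of $f$ frames each.

*Reduction to single slots.* For $0\le j\le2s$, form a list as follows. For every $a$, put $\xi_a$ in $j$ of the $2s$ slots of the $a$th two chosen blocks, and put $\xi_a'$ in the others. Let $P_j$ be the law of the output. Then $P_0=P(C^-)$, $P_s=P(C)$ and $P_{2s}=P(C^+)$. Moreover,
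$$P_{2s}-2P_s+P_0=\sum_{j=1}^{2s-1}\min\{j,2s-j\}\,(P_{j+1}-2P_j+P_{j-1}),\tag{2.6}$$
and the coefficients sum to $s^2$.

Fix $j$. The lists for $j-1$, $j$ and $j+1$ can be arranged to agree outside two slots for each $a$. Arrange these slots as two $p$-tuples, holding rows $u$ and $u'$. Let $Y$ be the contribution of all other slots. Writing $\xi\cdot u$ for $\sum_a\xi_au_a$, we have
$$P_{j+1}-2P_j+P_{j-1}=\mathbf E\Big([Y]\,\big([\xi\cdot u]-[\xi'\cdot u]\big)\big([\xi\cdot u']-[\xi'\cdot u']\big)\Big),$$
because both mixed terms have law $P_j$.

*Averaging.* The distribution of the rows is unchanged if we cyclically shift $u$, cyclically shift $u'$, and swap any set of matches in the frames. Average over all these operations. The right-hand side becomes
$$\mathbf E\big([Y]\,Q_1Q_2Q_3Q_4\;e(u)\,e(u')\big),$$
where $Q_1,\dots,Q_4$ are the swap measures of the four groups.

Let $X$ be the bound of Lemma 2.3 for $\|e(u)Q_1Q_2\|$, and let $X'$ be the bound for $\|e(u')Q_3Q_4\|$. Then
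$$\|P_{j+1}-2P_j+P_{j-1}\|\le\mathbf E[XX'].$$
The variable $X$ depends only on $u$ and the rows in groups 1 and 2. The variable $X'$ depends only on $u'$ and the rows in groups 3 and 4.

*Bounding the expectation.* Condition on the rows that determine $X'$. Let $\zeta$ be any of the $\zeta_a$ or $\zeta_a'$. It is either zero or the difference of two blocks used by no frame. For each frame $F$ of group 1, Lemma 2.1, (2.2) and Cauchy–Schwarz give
$$D_{Q_1}(\zeta v_i)^2\le q\sum_{\eta\in F}D_{Q_1}(\eta v_i)^2,$$
where $\eta$ runs over the differences in $F$.

Average this inequality over the $f$ frames of the group and apply Lemma 2.2. The conditional expectation of $D_{Q_1}(\zeta v_i)^2$ is at most $8qr/(fs)$. (For $i=1$ this is trivial, as $v_1=0$.) The same holds for $Q_2$.

Since $X$ has $4p^2$ such terms, its conditional expectation is at most $32p^2qr/(fs)$. The same bound holds for $\mathbf E X'$. By (2.6), the norm in the statement is at most
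$$\frac{s^2}2\Big(\frac{32p^2qr}{fs}\Big)^2\le\frac{2^{19}p^4q^4r^2}{t^2}.\qquad∎$$

### 2.5 Proof of Theorem 2.1.

*Proof.* Let $L\equiv\lfloor\log_2n\rfloor+1$ and $t_0\equiv\lceil2^{22}q^7r^2L/\delta\rceil$. Start with the columns of $S$, viewed as $n$ blocks of size 1.

For $s=1,2,4,\dots$ in turn, repeat the following step while the number $t$ of blocks of size $s$ exceeds $t_0$. Apply Lemma 2.4, and move to $C^+$ or $C^-$ according to a fair coin. The $2p$ chosen blocks now form $p$ blocks of size $2s$.

The process never looks at $A$. It ends with at most $t_0$ blocks of each of at most $L$ sizes. The final list $S'$ therefore has at most $t_0L$ distinct columns, which is the bound claimed.

Fix $A$. By the triangle inequality, $\|\mathbf E\,P(S')-P(S)\|$ is at most the expected sum of the bounds of Lemma 2.4 over all steps. A step takes $t$ to $t-2p$. Since $p\le2q$,
$$\frac{p^4}{t^2}\le4q^3\Big(\frac1{t-2p}-\frac1t\Big).$$
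For each size $s$, these terms telescope to at most $4q^3/(t_0-4q)\le8q^3/t_0$. The total over all sizes is at most $2^{22}q^7r^2L/t_0\le\delta$. ∎

Frames can be found greedily by listing subset sums, so $S'$ can be sampled in time $2^{O(q)}\mathrm{poly}(n)$.

The factor $d^2/\delta$ is necessary even for a sketch with one row.

**Proposition 2.1.** *Let $S=(1,2,\dots,n)$, $\delta\le1/4$, and $n\ge d^2/\delta$. Any random $S'$ that has at most $T$ distinct columns and satisfies the distance bound of Theorem 2.1 has $T\ge d(d-1)/(8\delta)$.*

*Proof.* Let $A$ be the $d\times d$ identity, padded with zero rows. The $d$ entries of $S\Pi A$ are always distinct.

Given $S'$, the entries of $S'\Pi A$ are within distance $d^2/n\le\delta$ of $d$ independent draws from a distribution on $T$ values. Such draws are distinct with probability at most $e^{-y}$, where $y=d(d-1)/(2T)$. Hence $1-e^{-y}\le2\delta\le1/2$, which gives $y\le4\delta$. ∎

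## 3 M-sketches for Symmetric Problems.

We now state the main theorem. Its proof, in §3.2, combines Theorem 2.1 with two lemmas on bucket sizes.

**Theorem 3.1.** *(Universality) There is $m_0=\tilde O(k^9d^2/\delta)$ such that the M-sketch $M$ with any parameter $m\ge m_0$ has the following property. For every $S\in\{-W,\dots,W\}^{k\times n}$ there is a random matrix $R$ with*
$$d_{TV}(R\cdot MA,\ S\Pi A)\le\delta\qquad\text{for every }A\in\{-W,\dots,W\}^{n\times d}.$$
*The matrix $R$ is determined by $S$, the bucket sizes of $M$, and independent coins. The sketch $M$ has $O(m\log n)$ rows and one nonzero entry per column.*

### 3.1 Regrouping the Buckets.

Call a partition of the rows into buckets *$T$-flexible* if the nonzero bucket sizes can be listed as $n_1,n_2,\dots$ so that, for each $i$,
$$n_i=1\quad\text{or}\quad n_i\le(n_i+n_{i+1}+\cdots)/T.$$

**Lemma 3.1.** *The buckets of a $T$-flexible partition can be merged into $T$ groups of any prescribed nonnegative integer sizes that sum to $n$. The merging depends only on the sizes.*

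*Proof.* Place the buckets in the listed order, each into the group with the most room left. When bucket $i$ is reached, the total room is $n_i+n_{i+1}+\cdots$. Some group has room at least $\lceil(n_i+n_{i+1}+\cdots)/T\rceil\ge n_i$, so the bucket fits. At the end no room remains. ∎

**Lemma 3.2.** *There is a constant $K$ such that, if $KT\ln(n/\delta)\le m\le n$, the buckets of the M-sketch are $T$-flexible with probability at least $1-\delta$.*

*Proof.* Let $\mu_h$ be the expected number of rows on level $h$. Then $\mu_h=2\mu_{h+1}$ and $m/2\le\mu_H\le2m$. Let $\lambda\ge1$ be a large constant times $\ln(n/\delta)$, and choose $K$ so that $m\ge64T\lambda$.

By Chernoff bounds, with probability at least $1-\delta/2$ both of the following hold for all $h$:

- level $h$ has between $\mu_h/2$ and $3\mu_h/2$ rows;
- every bucket on level $h$ has at most $\mu_h/(2m)+\lambda$ rows.

Next condition only on the number $n'$ of rows on level $H$, and suppose that $m/4\le n'\le3m$. Each of these rows is alone in its bucket with probability at least $1/4$. Moving one row changes the number of singleton buckets by at most 2. By the bounded differences inequality, level $H$ has at least $n'/8\ge m/32$ singletons, except with probability $e^{-n'/128}\le\delta/2$.

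Suppose all these events occur. List the buckets by increasing level, with the singletons of level $H$ last. A bucket on level $h<H$ has size at most
$$\mu_{h+1}/m+\lambda\le(1+2\lambda)\mu_{h+1}/m\le\mu_{h+1}/(2T),$$
and at least $\mu_{h+1}/2$ rows come after it. A non-singleton bucket on level $H$ has size at most $1+\lambda$, and at least $m/32\ge T(1+\lambda)$ rows come after it. ∎

### 3.2 Proof of Theorem 3.1.

*Proof.* If $m>n$, take $R$ to be $S$ with its columns randomly permuted. Otherwise, apply Theorem 2.1 and Lemma 3.2, each with error $\delta/2$. This determines $T$ and $m_0$. Draw $S'$ independently of $M$.

If the buckets are not $T$-flexible, let $R=0$. If they are, use Lemma 3.1 to merge them into groups whose sizes are the multiplicities of the distinct columns of $S'$. Let the column of $R$ for a bucket be the column of $S'$ belonging to its group. Empty buckets get zero columns.

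Given the bucket sizes, all assignments of rows to buckets with those sizes are equally likely. So, given flexible sizes and $S'$, the matrix $RM$ has the law of $S'\Pi$. The two errors add up to $\delta$. ∎

### 3.3 Regression and Input-Sparsity Time.

**Corollary 3.1.** *Suppose that a symmetric problem is solved with probability $\rho$ on every input by a random $S\in\{-W,\dots,W\}^{k\times n}$ and a decoder, which may depend on $S$. Then the same decoder, applied to the $k\times d$ matrix $R\cdot MA$, succeeds with probability at least $\rho-\delta$. Once $R$ and $M$ are drawn, this matrix can be computed with*
$$O(\mathtt{nnz}(A))+\mathrm{poly}(k,d,\log(nW),1/\delta)$$
*operations. If the problem is even, the signed M-sketch can be used in place of $M$.*

*Proof.* The input $\Pi A$ has the same acceptable answers as $A$, so the decoder succeeds on $S\Pi A$ with probability at least $\rho$. Apply Theorem 3.1 for each value of $S$, with $m=m_0$.

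Forming $MA$ takes one addition per nonzero entry of $A$, and the product with $R$ gives the second term. For an even problem, apply the same argument to the input with its rows multiplied by the random signs. ∎

The competing sketch need not have the form $SA$. Define a *linear sketch of size $\sigma$* to be a random homomorphism $\varphi$ from $\mathbb Z^{n\times d}$ to an abelian group that takes at most $2^\sigma$ values on $\{-W,\dots,W\}^{n\times d}$. This covers arbitrary linear measurements of the entries, with arbitrary moduli.

**Corollary 3.2.** *If a linear sketch of size $\sigma$ solves a symmetric problem with probability $\rho$, then the problem can be solved with probability $\rho-\delta$ from $MA$ and the bucket sizes, with $m=\mathrm{poly}(\sigma,d,\log(nW),1/\delta)$.*

*Proof.* Let $g_{ij}$ be the image under $\varphi$ of the matrix with a single 1 in position $(i,j)$. Choose a maximal subfamily $g_1,g_2,\dots$ with distinct subset sums. These sums are images of 0/1 matrices, so the subfamily has at most $\sigma$ members.

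As in Lemma 2.1, we can write $g_{ij}=\sum_lc_{ijl}\,g_l$ with $c_{ijl}\in\{0,\pm1\}$. Define $S_{(j,l),i}\equiv c_{ijl}$. Then $S$ has at most $\sigma d$ rows, and
$$\varphi(A)=\sum_{j,l}(SA)_{(j,l),j}\;g_l.$$
Now apply Corollary 3.1. ∎

In particular, let $G:\mathbb R\to\mathbb R^{\ge0}$ be any function, and let $\kappa\ge1$. Suppose that some linear sketch of size $\sigma$ finds $x$ with $\sum_iG((Ax-b)_i)$ at most $\kappa$ times the optimum. Then so does an M-sketch of $[A\ b]$ with polynomially many rows, and with the same $\kappa$.

### 3.4 Streams and Lower Bounds.

A turnstile stream presents $A$ as a sequence of increments and decrements of its entries. Space refers to the memory kept between updates. We use the following reduction.

**Fact 3.1.** *([21]; see also [1]) Suppose that a randomized algorithm solves a problem with failure probability $\delta$ on all turnstile streams, of any length and with any intermediate values. Suppose that it uses $\sigma$ bits on streams whose final entries are bounded by $W$. Then a linear sketch of size $O(\sigma+\log(ndW/\delta))$ solves the problem on such matrices with failure probability $O(\delta)$.*

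The assumption of unrestricted streams cannot simply be dropped from this fact [20].

**Corollary 3.3.** *(Universal Streaming Algorithm) For all $n,d,W,\sigma,\delta$, there is one turnstile algorithm, using $\mathrm{poly}(\sigma,d,\log(nW),1/\delta)$ bits, with the following property. Every symmetric problem that has a $\sigma$-bit algorithm as in Fact 3.1 can be solved from its final memory contents, with failure probability $O(\delta)$.*

*Proof.* Maintain $MA$, and apply Fact 3.1 and Corollary 3.2.

To store $M$ compactly, we follow Indyk [18]. For fixed $A$, both $MA$ and the bucket sizes can be computed in the stated space by reading the random bits of each row once, in order. Nisan's generator [27] changes their joint law by at most $\delta$, using a seed that is longer than this space by a logarithmic factor. By linearity, the order of the updates is irrelevant. The bucket sizes can be recomputed from the seed. ∎

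The sketching complexity of a symmetric problem is thus determined, up to polynomial factors, by one explicit family of distributions.

**Corollary 3.4.** *For a symmetric yes/no problem, let $\sigma^*$ be the least size of a linear sketch that solves it with probability $2/3$. For each input $A$, consider the joint law of $MA$ and the bucket sizes. Let $m^*$ be the least $m$ for which every mixture of these laws over yes-inputs has total variation distance at least $1/4$ from every mixture over no-inputs. Then*
$$m^*\le\mathrm{poly}(\sigma^*,d,\log(nW))\qquad\text{and}\qquad\sigma^*=O(m^*d\log^2(nW)).$$

*Proof.* Corollary 3.2 with $\delta=1/24$ gives a test whose acceptance probabilities on yes-inputs and no-inputs are separated by $1/4$. This proves the first bound.

Conversely, the minimax theorem gives such a test when $m=m^*$. A constant number of independent repetitions raises its success probability to $2/3$. ∎

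## 4 Real Matrices and Efficient Preprocessing.

The costly part of §2 is finding relations with coefficients in $\{0,\pm1\}$. If the rows may be negated and slightly rescaled, real coefficients suffice, and linear algebra finds them.

Let $\varepsilon\in(0,1)$ and $W\ge1$. Let $\Lambda$ be a diagonal matrix with independent entries, each uniform on $[-1-\varepsilon,-1]\cup[1,1+\varepsilon]$. Let $E$ be a $k\times d$ matrix of independent centered Gaussians with variance $W^{-2}$.

**Theorem 4.1.** *(Efficient Conversion) Given $S\in[-W,W]^{k\times n}$, one can sample, with $\mathrm{poly}(n,k)$ arithmetic operations, a matrix $S'$ with*
$$O\big(k^6d^2\log^4(nW)/(\varepsilon^4\delta)\big)$$
*distinct columns such that*
$$d_{TV}(S'\Lambda\Pi A+E,\ S\Lambda\Pi A+E)\le\delta\qquad\text{for every }A\in[-W,W]^{n\times d}.$$

To apply the theorem, note that any real sketch may be assumed to have orthonormal rows, by changing its decoder. Then $S\Lambda\Pi A+E$ has the law of $S(\Lambda\Pi A+E')$, where $E'$ is $n\times d$ Gaussian noise of variance $W^{-2}$. The decoder thus receives its own sketch of a perturbed input.

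The noise can be made exponentially small at polynomial cost. For the losses of [14], the multipliers $\Lambda$ change the cost of every $x$ by a factor of at most $(1+\varepsilon)^2$. Since $\Lambda\Pi$ and $\Pi\Lambda$ have the same law, the argument of §3.2 realizes $S'\Lambda\Pi A$ as $R\cdot M\Lambda A$, up to a further error $\delta$. The matrix $M\Lambda$ is the signed M-sketch with slightly randomized magnitudes.

In place of Lemma 2.1 we use approximate barycentric spanners.

**Fact 4.1.** *([3]) Given finitely many vectors in $\mathbb R^k$, one can select at most $k$ of them in polynomial time so that every given vector is a combination of the selected ones, with coefficients in $[-2,2]$.*

### 4.1 Proof of Theorem 4.1.

*Proof.* We follow Lemma 2.4, with $p=1$. Given $t\ge16k$ blocks of size $s$, let $f\equiv\lfloor t/(8k)\rfloor$. Remove $4f$ spanners in succession, and divide them into four groups of $f$. At least $t/2$ blocks remain. Choose any two of them, with columns $\xi$ and $\xi'$, and overwrite one with the other according to a fair coin.

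*Smoothness.* Write $E=E_1+\dots+E_4$, with independent, identically distributed Gaussian summands. Given the rows, let $Q_i$ be the law of
$$Z_i\equiv E_i+\sum_{c}\Lambda_c\,\xi_cu_c,$$
where $c$ runs over the slots of group $i$. The entries of the sum over $c$ are bounded by $2nW^2$. By the capacity bound for Gaussian noise, the mutual information between $Z_i$ and the multipliers is at most some $r'=O(kd\log(nW))$.

Let $Q_i^c$ be the law with slot $c$ omitted, and let $\alpha,\alpha'$ be independent copies of a multiplier. Superadditivity, Pinsker's inequality and the triangle inequality give
$$\sum_c\mathbf E_{\alpha,\alpha'}\,D_{Q_i^c}\big((\alpha-\alpha')\,\xi_cu_c\big)^2\le8r'.\tag{4.7}$$

We need to control all bounded multiples of a translation, so let $D^*_Q(g)\equiv\sup_{|\gamma|\le8}D_Q(\gamma g)$. Let $0\le\gamma\le\varepsilon/2$, and let $V$ be uniform on $[1,1+\varepsilon/2]$. The densities of $V$ and $V+\gamma$ are each at most four times that of $\alpha$. Therefore
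$$D_Q(\gamma g)\le\mathbf E\,D_Q((V+\gamma-\alpha')g)+\mathbf E\,D_Q((V-\alpha')g)\le8\,\m!\mathbf E\,D_Q((\alpha-\alpha')g).$$
By (2.2), it follows that $D_Q^*(g)\le O(1/\varepsilon)\,\mathbf E\,D_Q((\alpha-\alpha')g)$.

Let $u$ be the row in a slot outside the groups. Apply Jensen's inequality and (4.7), and interchange $u$ with $u_c$ as in Lemma 2.2. This gives
$$\mathbf E\sum_{\eta}D^*_{Q_i}(\eta u)^2=O\Big(\frac{r'}{\varepsilon^2s}\Big),\tag{4.8}$$
where $\eta$ runs over the columns of the blocks in group $i$. The bound also holds conditionally on the rows in any other slots.

*Cancellation.* By (2.6), it suffices to bound the second difference at two single slots, holding rows $u$ and $u'$. In place of cyclic shifts, we average over the signs of their multipliers. Let $a\le2$ be the magnitude of the multiplier of $u$, and put $g\equiv a\xi u$ and $g'\equiv a\xi'u$. The factor belonging to $u$ becomes
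$$e(u)=\tfrac12\big([g]+[-g]-[g']-[-g']\big)=\tfrac12[-g]\,\Delta_{g+g'}\Delta_{g-g'}.$$

For each removed spanner, $g\pm g'$ is a combination of at most $k$ of the matrices $\eta u$, with coefficients in $[-8,8]$. Apply Cauchy–Schwarz and average over the spanners in each group, to get
$$\|e(u)Q_1Q_2\|\le\frac kf\sum_{i=1}^2\ \sum_{\eta\text{ in group }i}D^*_{Q_i}(\eta u)^2.$$
The same bound holds for $u'$, with groups 3 and 4.

The two bounds depend on the rows in disjoint sets of slots. Condition on one set as in Lemma 2.4, and use (4.8). The exchange changes the law of the output by at most
$$s^2\cdot O\Big(\frac{kr'}{f\varepsilon^2s}\Big)^2=O\Big(\frac{k^4r'^2}{\varepsilon^4t^2}\Big).$$

*Iteration.* Run the process of §2.5 with $t_0$ equal to a large constant times $k^4r'^2L/(\varepsilon^4\delta)$. For each block size, the costs sum to at most $\delta/L$. At most $t_0L$ distinct columns remain, which is the bound claimed. There are fewer than $n$ exchanges, and each takes polynomial time. ∎
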